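\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ot}{\otimes}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Parallel approximation of min-max problems by rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a shorter and more elementary proof of the theorem of Gutoski and Wu that min-max problems over the transcripts of a quantum interaction have a parallel approximation scheme.
Their proof passes to a penalized problem and returns from it by a rounding theorem based on the Bures angle.
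Here every iterate of the matrix multiplicative weights method is made feasible by conjugation with explicit scaling matrices, and those same matrices supply the losses.
Beyond the standard regret bound, the analysis consists of a completed square, a scalar inequality and a telescoping sum.
It needs no relaxed problem, no rounding theorem and no measure of distance between quantum states.
\end{abstract}

\section{Introduction}

This paper gives a new proof that a class of min-max problems studied by Gutoski and Wu \cite{GW13} can be solved approximately in parallel.
To describe the class, write $\bbM_d$ for the $d\times d$ complex matrices and $\Tr_n:\bbM_{mn}\to\bbM_m$ for the partial trace $A\ot B\mapsto\Tr(B)A$.
Given completely positive, trace-preserving maps $\Phi_1,\dots,\Phi_{k-1}:\bbM_{mn}\to\bbM_m$, let $\bA$ be the set of tuples $X=(X_1,\dots,X_k)$ of positive semidefinite matrices in $\bbM_{mn}$ with
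\begin{equation}\label{eq:A}
  \Tr(X_1)=1,\qquad \Tr_n(X_{i+1})=\Phi_i(X_i)\quad\text{for $i=1,\dots,k-1$}.
\end{equation}
Such tuples are called \emph{transcripts}; all of their components have trace one.
Given also a non-empty compact convex set $\bP\subset\bbM_{mn}$ of matrices with $0\preceq P\preceq I$, the quantity of interest is
\[
  \lambda(\bA,\bP)=\min_{X\in\bA}\ \max_{P\in\bP}\ \Tr(X_kP).
\]

\subsection{Model of computation, formal statement of the result}

We work in the model of Ref.\ \cite{GW13}.
A \emph{parallel algorithm} is a logarithmic-space uniform family of Boolean circuits, necessarily of polynomial size, and its \emph{run time} is the depth.
It is \emph{efficient} if the depth is polylogarithmic in the input length.
Matrix entries have rational real and imaginary parts of polynomial bit length, and the accuracy $\delta=1/s$ is given by writing $s$ in unary.
An \emph{oracle-algorithm} may also use unit-cost gates for the first of the following two problems.

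\begin{problem}[Optimization over $\bP$]\label{prob:oracle}\ \\[1mm]
\begin{tabularx}{\textwidth}{lX}
\emph{Input:} & A positive semidefinite $\rho\in\bbM_{mn}$ of trace one, and an accuracy $\eps$.\\
\emph{Output:} & Some $P\in\bP$ for which $\Tr(\rho P)$ is within $\eps$ of its maximum over $\bP$.
\end{tabularx}
\end{problem}

\begin{problem}[Approximation of $\lambda(\bA,\bP)$]\label{prob:lambda}\ \\[1mm]
\begin{tabularx}{\textwidth}{lX}
\emph{Input:} & The maps $\Phi_1,\dots,\Phi_{k-1}$ and an accuracy $\delta$.\\
\emph{Oracle:} & Problem \ref{prob:oracle}.\\
\emph{Output:} & $X^\star\in\bA$, $P^\star\in\bP$ and a number $\tilde\lambda$ such that each of $\max_{P\in\bP}\Tr(X_k^\star P)$, $\min_{Z\in\bA}\Tr(Z_kP^\star)$ and $\tilde\lambda$ is within $\delta$ of $\lambda(\bA,\bP)$.
\end{tabularx}
\end{problem}

\begin{theorem}[Main result {\cite[Theorem 1]{GW13}}]\label{thm:main}
Problem \ref{prob:lambda} is solved by a parallel oracle-algorithm whose run time is polynomial in $k$, $1/\delta$ and $\log(mn)$.
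In particular, the algorithm is efficient when $k$ and $1/\delta$ are polylogarithmic in $mn$.
\end{theorem}

\subsection{Applications and prior work}

When $\bP$ is a single point, Theorem \ref{thm:main} approximates the semidefinite program of a multi-message quantum interactive proof.
It therefore implies the theorem $\mathrm{QIP}=\mathrm{PSPACE}$ of Jain, Ji, Upadhyay and Watrous \cite{JJUW11}.
By using this special case as the oracle for the general one, Gutoski and Wu showed that the competing-provers classes $\mathrm{QRG}(2)$ and $\mathrm{DQIP}$ also equal $\mathrm{PSPACE}$ \cite[Section 5]{GW13}.
Those deductions work with any algorithm that meets Theorem \ref{thm:main}, and we do not repeat them.

All of this work rests on the \emph{matrix multiplicative weights update method (MMW)} \cite{WK06,Kal07}, which had earlier been applied to one-turn quantum games \cite{JW09} and to two-message quantum interactive proofs \cite{JUW09}.
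Short proofs of $\mathrm{QIP}=\mathrm{PSPACE}$ were given by Wu \cite{Wu10} and by Vidick and Watrous \cite[Section 4.4]{VW16}.
They start from the reduction to three messages and decide a gap problem, so they do not give Theorem \ref{thm:main}.
The only proof of the full theorem known to us is the original one.
Its rounding theorem remains in use, for example in recent work of Hu and Liu \cite{HL26}.

\subsection{Summary of techniques}

\subsubsection{Scaling matrices as multipliers}

Running $k$ copies of the MMW produces states $\rho_1,\dots,\rho_k$ that need not satisfy \eqref{eq:A}.
Going from left to right, we conjugate $\rho_{i+1}$ by $K_i\ot I$, where $K_i\succeq0$ is chosen to give the correct partial trace.
The result is a transcript $X$, and it is $X_k$ that we show to the oracle.

The matrix $K_i$ is large where $\rho_{i+1}$ has too little weight and small where it has too much, which suggests using it as the Lagrange multiplier for the $i$th constraint.
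We do so after a slight damping that keeps it bounded and invertible.
Completing a square then shows that the loss charged to $(\rho_1,\dots,\rho_k)$ covers the true cost of $X$.
Hence the regret bound for the MMW passes directly to the transcripts, and their average is the answer.

\subsubsection{Comparison of proofs}

Gutoski and Wu introduce a second min-max problem in which violations of \eqref{eq:A} are penalized in trace norm.
They prove that its value is close to $\lambda(\bA,\bP)$, and then that near-optimal points for each player carry over to the original problem.
This requires a bound on how far a tuple moves when it is repaired.
That bound uses the preservation of subsystem fidelity \cite[Lemma 7.2]{JUW09}, the triangle inequality and contractivity of the Bures angle, the Fuchs--van de Graaf inequalities, and a conversion between the angle and the trace norm.

None of these steps appears below, because we never need to know how far $X$ is from $(\rho_1,\dots,\rho_k)$.
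Their place is taken by the single matrix inequality \eqref{eq:local}.
The only outside facts used to prove correctness are the Kraus form of a channel and, inside the usual regret bound, the Golden--Thompson inequality.
In its plainest form our algorithm takes $O(k^4\delta^{-8}\log(mn))$ iterations, against $O(k^4\delta^{-4}\log(mn))$ in Ref.\ \cite{GW13}.
Section \ref{sec:faster} removes this difference.

\subsubsection{Sources of the ideas}

From Ref.\ \cite{GW13} we keep the $k$ copies of the MMW, the Lagrangian shape of the losses, and the idea of a left-to-right repair, which there is performed once at the end.
The telescoping sum is weak duality for transcripts, as in Kitaev's analysis of coin flipping \cite{Kit02}.
Playing a projected point while feeding the learner a surrogate loss is a known pattern in online learning; see Cutkosky and Orabona \cite{CO18}.

The scaling matrix is a matrix geometric mean \cite[Chapter 4]{Bha07}, and both of its roles have precedents in the theory of fidelity.
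It yields the optimal extension in Uhlmann's theorem \cite{Uhl76}; see Afham and Tomamichel \cite{AT26} for projections of this kind in closed form.
It is also the optimizer in Alberti's variational formula \cite{Alb83}.
These two facts motivate the construction, but the proof uses neither.
What we believe to be new is the use of the scaling matrices as multipliers in the MMW, together with the analysis in Theorem \ref{thm:rescale}.

\section{Preliminaries}

\subsection{Terminology and notation}

\begin{description}
\item[State.] A positive semidefinite matrix of trace one.
\item[Inner product, norm.] We write $\ip{A}{B}=\Tr(A^*B)$, and $\norm{A}$ for the operator norm.
\item[Channel, adjoint.] A completely positive, trace-preserving map $\Phi$ is a \emph{channel}.
It has a Kraus form $\Phi(X)=\sum_jE_jXE_j^*$ with $\sum_jE_j^*E_j=I$.
Its adjoint $\Phi^*(Y)=\sum_jE_j^*YE_j$ preserves the order $\preceq$ and maps $I$ to $I$.
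The adjoint of $\Tr_n$ is $Y\mapsto Y\ot I$.
\item[Scaling matrix.] For $A\succ0$ and $B\succeq0$, the \emph{scaling matrix from $A$ to $B$} is
\begin{equation}\label{eq:K}
  K=A^{-1/2}\bigl(A^{1/2}BA^{1/2}\bigr)^{1/2}A^{-1/2}.
\end{equation}
It is positive semidefinite, and multiplying out gives $KAK=B$.
\end{description}

\subsection{Completing the square}

The following is a form of Choi's inequality $\Phi^*(Y^{-1})\succeq\Phi^*(Y)^{-1}$ \cite{Cho74}.

\begin{proposition}[Completing the square]\label{prop:square}
For every channel $\Phi$, every $Y\succ0$ and every Hermitian $J$,
\[ \Phi^*(Y)+J\,\Phi^*(Y^{-1})\,J\succeq 2J. \]
\end{proposition}

\begin{proof}
The left side minus the right side equals $\sum_j(YE_j-E_jJ)^*\,Y^{-1}\,(YE_j-E_jJ)$.
\end{proof}

\section{Rescaling theorem for transcripts}\label{sec:rescale}

In this section we turn arbitrary positive definite states $\rho_1,\dots,\rho_k\in\bbM_{mn}$ into a transcript, and we construct loss matrices that charge these states for the cost of that transcript.

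Let $K_0=I\in\bbM_m$.
For $i=1,\dots,k$ in turn, put
\begin{equation}\label{eq:X}
\begin{aligned}
  X_i&=(K_{i-1}\ot I)\,\rho_i\,(K_{i-1}\ot I),\\
  K_i&=\text{the scaling matrix from $\Tr_n(\rho_{i+1})$ to $\Phi_i(X_i)$}\qquad(\text{if }i<k).
\end{aligned}
\end{equation}
Then $X_1=\rho_1$ and $\Tr_n(X_{i+1})=K_i\Tr_n(\rho_{i+1})K_i=\Phi_i(X_i)$, so $X\in\bA$.

Let $\Phi_k$ denote the identity channel on $\bbM_{mn}$.
For any tuple $Y$ of Hermitian matrices $Y_0,\dots,Y_{k-1}\in\bbM_m$ and $Y_k\in\bbM_{mn}$, define
\[ L_i(Y)=\Phi_i^*(Y_i)-Y_{i-1}\ot I\qquad\text{for $i=1,\dots,k$}. \]
A transcript $Z$ has $\ip{Z_i}{\Phi_i^*(Y_i)}=\ip{Z_{i+1}}{Y_i\ot I}$ for $i<k$, so the following sum telescopes:
\begin{equation}\label{eq:telescope}
  \sum_{i=1}^k\ip{Z_i}{L_i(Y)}=\ip{Z_k}{Y_k}-\ip{Z_1}{Y_0\ot I}\qquad\text{for all $Z\in\bA$}.
\end{equation}
Given $\eps,\eta\in(0,1/2]$ and a matrix $0\preceq P\preceq I$, our choice of multipliers is
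\begin{equation}\label{eq:Y}
  Y_i=(K_i+\eta I)(I+\eta K_i)^{-1}\quad\text{for $i=0,\dots,k-1$},\qquad Y_k=I+\eps P.
\end{equation}
Observe that $Y_0=I$.

\begin{theorem}[Rescaling theorem]\label{thm:rescale}
With $X$ and $Y$ as in \eqref{eq:X} and \eqref{eq:Y}, the matrices $M_i=L_i(Y)$ satisfy:
\begin{enumerate}
\item\label{it:norm} $\norm{M_i}\le1/\eta$ for each $i$.
\item\label{it:Z} $\sum_i\ip{Z_i}{M_i}=\eps\ip{Z_k}{P}$ for every $Z\in\bA$.
\item\label{it:rho} $\sum_i\ip{\rho_i}{M_i}\ge\eps\ip{X_k}{P}-\eps^2-2k\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\ge0$ the number $y=(x+\eta)/(1+\eta x)$ lies in $[\eta,1/\eta]$, so every $Y_i$ has its spectrum in that interval.
Thus $M_i$ is a difference of two matrices between $0$ and $I/\eta$, which gives item \ref{it:norm}.
Item \ref{it:Z} is \eqref{eq:telescope}.

For item \ref{it:rho}, add the bounds $y\le x+\eta$ and $x^2/y\le x(1+\eta x)$ to get
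\begin{equation}\label{eq:scalar}
  y+x^2/y\le 2x+\eta(1+x^2).
\end{equation}
Fix $i$, and write $J=K_{i-1}\ot I$ and $Y^{-1}=(Y_0^{-1},\dots,Y_k^{-1})$.
Then
\begin{align*}
  \Phi_i^*(Y_i)+J\,\Phi_i^*(Y_i^{-1})\,J&\succeq 2J,\\
  Y_{i-1}\ot I+J\,(Y_{i-1}^{-1}\ot I)\,J&\preceq 2J+\eta(I+J^2).
\end{align*}
(The first line is Proposition \ref{prop:square}.
The second is \eqref{eq:scalar} applied to the eigenvalues of $J$, since every matrix in it is a function of $J$.)
Subtracting,
\begin{equation}\label{eq:local}
  L_i(Y)+J\,L_i(Y^{-1})\,J\succeq-\eta(I+J^2).
\end{equation}
Take the inner product with $\rho_i$.
Since $J\rho_iJ=X_i$ and $\Tr(\rho_i)=\Tr(X_i)=1$, the result is
\[ \ip{\rho_i}{M_i}+\ip{X_i}{L_i(Y^{-1})}\ge-2\eta. \]
Now sum over $i$ and use \eqref{eq:telescope} again, this time for the transcript $X$ and the tuple $Y^{-1}$:
\[
  \sum_i\ip{\rho_i}{M_i}\ \ge\ 1-\ip{X_k}{(I+\eps P)^{-1}}-2k\eta\ \ge\ \eps\ip{X_k}{P}-\eps^2-2k\eta.
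\]
(The last step uses $1/(1+x)\le1-x+x^2$ for $x\ge0$.)
\end{proof}

\section{A parallel oracle-algorithm with feasible iterates}\label{sec:alg}

In this section we combine Theorem \ref{thm:rescale} with the regret bound for the MMW to prove Theorem \ref{thm:main}.
We include the usual proof of that bound for completeness.

\begin{theorem}[Multiplicative weights \cite{WK06,Kal07}]\label{thm:mmw}
Let $M^{(1)},\dots,M^{(T)}\in\bbM_d$ be Hermitian with norm at most $\alpha$, and let $0<\gamma\le1/\alpha$.
Put $W^{(t)}=\exp\bigl(-\gamma\sum_{r<t}M^{(r)}\bigr)$ and $\rho^{(t)}=W^{(t)}/\Tr W^{(t)}$.
Then every state $Z$ satisfies
\[ \frac1T\sum_{t=1}^T\ip{\rho^{(t)}-Z}{M^{(t)}}\le\gamma\alpha^2+\frac{\ln d}{\gamma T}. \]
\end{theorem}

\begin{proof}
The Golden--Thompson inequality states that $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for Hermitian $A,B$ \cite[Section IX.3]{Bha97}.
Together with $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $1+x\le e^x$, it gives
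\[
  \Tr W^{(t+1)}\le\Tr W^{(t)}\cdot\ip{\rho^{(t)}}{e^{-\gamma M^{(t)}}}
  \le\Tr W^{(t)}\cdot\exp\bigl(-\gamma\ip{\rho^{(t)}}{M^{(t)}}+\gamma^2\alpha^2\bigr).
\]
Also $\Tr W^{(1)}=d$ and $\Tr W^{(T+1)}\ge\norm{W^{(T+1)}}\ge\exp\bigl(-\gamma\sum_t\ip{Z}{M^{(t)}}\bigr)$.
Chain these bounds and take logarithms.
\end{proof}

\begin{figure}[ht]
\hrule
\begin{enumerate}
\item Set $\eps=\delta/7$, $\eta=\eps^2/k$, $\gamma=\eta^3$ and $T=\eta^{-4}\lceil\log_2(2mn)\rceil$.
\item For $t=1,\dots,T$:
  \begin{enumerate}
  \item For each $i$, let $\rho_i^{(t)}$ be the state proportional to $\exp\bigl(-\gamma\sum_{r<t}M_i^{(r)}\bigr)$.
  \item Rescale these states to a transcript $X^{(t)}$ by \eqref{eq:X}.
  \item Call the oracle on $X_k^{(t)}$ with accuracy $\eps$, obtaining $P^{(t)}$.
  \item Form $Y^{(t)}$ from the scaling matrices and $P^{(t)}$ by \eqref{eq:Y}, and set $M_i^{(t)}=L_i(Y^{(t)})$.
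  \end{enumerate}
\item Output $X^\star=\frac1T\sum_tX^{(t)}$, $P^\star=\frac1T\sum_tP^{(t)}$ and $\tilde\lambda=\frac1T\sum_t\ip{X_k^{(t)}}{P^{(t)}}$.
\end{enumerate}
\hrule
\caption{The rescaling algorithm for Problem \ref{prob:lambda}.}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We analyze the algorithm of Figure \ref{fig:alg}.
By convexity, $X^\star\in\bA$ and $P^\star\in\bP$.
By item \ref{it:norm} of Theorem \ref{thm:rescale} we may apply Theorem \ref{thm:mmw} for each $i$ with $\alpha=1/\eta$, and its right side is then at most $2\eta$.
Hence, for every $Z\in\bA$,
\[
  \eps\tilde\lambda-\eps^2-2k\eta
  \le\frac1T\sum_{t,i}\ip{\rho_i^{(t)}}{M_i^{(t)}}
  \le\frac1T\sum_{t,i}\ip{Z_i}{M_i^{(t)}}+2k\eta
  =\eps\ip{Z_k}{P^\star}+2k\eta.
\]
(The first step is item \ref{it:rho} and the last is item \ref{it:Z}.)
As $k\eta=\eps^2$, this says that
\begin{equation}\label{eq:regret}
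  \tilde\lambda\le\min_{Z\in\bA}\ip{Z_k}{P^\star}+5\eps.
\end{equation}
Averaging the oracle's guarantee over $t$ gives $\ip{X_k^\star}{P}\le\tilde\lambda+\eps$ for every $P\in\bP$.
Therefore
\[
  \tilde\lambda-5\eps\ \le\ \min_{Z\in\bA}\ip{Z_k}{P^\star}\ \le\ \lambda(\bA,\bP)\ \le\ \max_{P\in\bP}\ip{X_k^\star}{P}\ \le\ \tilde\lambda+\eps,
\]
where the two middle inequalities hold by the definition of $\lambda(\bA,\bP)$.
All the quantities in Problem \ref{prob:lambda} thus lie in one interval of length $6\eps<\delta$.

The algorithm has $O(kT)$ consecutive stages, and $T$ is polynomial in $k$, $1/\delta$ and $\log(mn)$.
Each stage consists of an oracle call or of matrix sums, products, inverses, square roots and exponentials.
These operations have efficient parallel algorithms, so the run time is as claimed.
\end{proof}

Like the proof in Ref.\ \cite{GW13}, the argument above treats the matrix operations as exact.
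Appendix \ref{app:precision} checks that polynomially many bits suffice.

\section{Consequences and extensions}

\subsection{Online learning of transcripts}

The derivation of \eqref{eq:regret} uses nothing about $P^{(t)}$ except $0\preceq P^{(t)}\preceq I$.
Figure \ref{fig:alg} is therefore also an online algorithm.
It commits to a valid transcript in every round, and against any sequence of costs $P^{(t)}$ its average cost exceeds that of the best fixed transcript by at most $5\eps$.

\subsection{Fewer iterations}\label{sec:faster}

Weighting the multipliers recovers the iteration count of Ref.\ \cite{GW13}.
Since $(x+\eta)(1+\eta x)\ge\eta(x+1)^2$, inequality \eqref{eq:scalar} can be sharpened to
\[ y+\frac{x^2}{y}-2x=\frac{\eta^2(x^2-1)^2}{(x+\eta)(1+\eta x)}\le\eta(x-1)^2. \]
Take $\eta=1/(2k)$ and $w_i=(1-\eta)^i\ge1/2$, and put $U_i=w_i(Y_i-I)$ and $V_i=w_i(Y_i^{-1}-I)$.
With $U,V$ in place of $Y,Y^{-1}$, the two inequalities preceding \eqref{eq:local} both hold with right side $-w_i(J-I)^2$.
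So $L_i(U)+JL_i(V)J\succeq0$.
The losses $M_i=L_i(U)$ have norm at most $2k$, and \eqref{eq:telescope} now gives
\[
  \sum_i\ip{Z_i}{M_i}=w_k\eps\ip{Z_k}{P},\qquad
  \sum_i\ip{\rho_i}{M_i}\ge w_k\bigl(\eps\ip{X_k}{P}-\eps^2\bigr).
\]
For $\gamma=\eps^2/k^3$ and $T\ge k^4\eps^{-4}\ln(mn)$, the $k$ regret terms total at most $5\eps^2$.
Then \eqref{eq:regret} holds with $11\eps$ in place of $5\eps$.
Choosing $\eps=\delta/13$ solves Problem \ref{prob:lambda} in $O(k^4\delta^{-4}\log(mn))$ iterations.

\appendix

\section{Finite precision}\label{app:precision}

We use the following standard facts; see \cite{vzG93} and Section 2.4 of the arXiv version of \cite{JJUW11}.
Iterated sums and products, inverses and null spaces of rational matrices can be computed exactly by efficient parallel algorithms.
Spectral decompositions of Hermitian matrices, and hence square roots, can be computed in the same way to within $2^{-b}$, where $b$ is given in unary.
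So can exponentials, given a unary bound on the norm.

Let $N=kmn/\delta$.
Call a quantity \emph{negligible} if its norm is at most $2^{\poly(N)-b}$, where the polynomial does not depend on $b$.
We show that all errors are negligible.
For a suitable $b=\poly(N)$ they then fit within the unused margin $\delta-6\eps$.

\paragraph{Accuracy.}
In each iteration, round each $\rho_i$ to a rational state and each $K_i$ with $i\ge1$ to a rational positive semidefinite matrix.
Each is taken within $2^{-b}$ of the value prescribed by the data computed so far.
Do everything else exactly, and call the oracle on $X_k/\Tr(X_k)$.
Since $\rho_i$ and $K_i$ are rounded afresh each time, all bit lengths stay polynomial.

The exponent defining $\rho_i$ has norm at most $\gamma T/\eta$, so $\rho_i\succeq2^{-\poly(N)}I$, also after rounding if $b$ is large enough.
In \eqref{eq:K} we have $\norm{K}^2\le\norm{A^{-1}}\norm{B}$.
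By induction on $i$, the residuals $\Tr_n(X_{i+1})-\Phi_i(X_i)$ and the numbers $\Tr(X_i)-1$ are therefore negligible.

Inequality \eqref{eq:local} and items \ref{it:norm} and \ref{it:Z} of Theorem \ref{thm:rescale} hold for arbitrary $K_1,\dots,K_{k-1}\succeq0$.
Item \ref{it:rho} acquires a negligible error, because $\norm{Y_i^{-1}}\le1/\eta$.
Theorem \ref{thm:mmw} applies to the actual losses and the unrounded states, so errors do not compound across iterations.
Thus \eqref{eq:regret} and the bound $\ip{X_k^\star}{P}\le\tilde\lambda+\eps$ hold up to negligible terms, and $P^\star\in\bP$ exactly.

\paragraph{Exact feasibility.}
It remains to remove the negligible residuals of $X^\star$.
We mix it with the transcript $\xi$ given by $\xi_1=I/(mn)$ and $\xi_{i+1}=\Phi_i(\xi_i)\ot I/n$.
These matrices are rational of polynomial bit length, so their nonzero eigenvalues are at least $2^{-\poly(N)}$.

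Let $Q_i$ be the projection onto the range of $\Phi_i(\xi_i)$, which is rational.
During the algorithm, replace each rounded $K_i$ by $Q_iK_iQ_i$.
This keeps the range of every $X_i$ inside that of $\xi_i$.
It does not increase the rounding error, because the exact scaling matrix has the same range as $\Phi_i(X_i)$ and so is unchanged by this compression.

At the end, put $D_1=0$ and
\[ D_{i+1}=\bigl(\Phi_i(X_i^\star+D_i)-\Tr_n(X_{i+1}^\star)\bigr)\ot I/n. \]
Then $X^\star+D$ satisfies the equations \eqref{eq:A}.
Each $D_i$ is Hermitian and negligible, with range inside that of $\xi_i$.
Hence $D_i+\tau\xi_i\succeq0$ for all $i$, with $\tau=2^{\poly(N)-b}$.
The tuple $(X^\star+D+\tau\xi)/(1+\tau)$ lies in $\bA$ and differs negligibly from $X^\star$, and we output it instead.

\begin{thebibliography}{JJUW11}

\bibitem[Alb83]{Alb83}
Peter Alberti.
A note on the transition probability over $C^*$-algebras.
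\emph{Letters in Mathematical Physics}, 7:25--32, 1983.

\bibitem[AT26]{AT26}
A.~Afham and Marco Tomamichel.
Projections with respect to Bures distance and fidelity: closed-forms and applications.
arXiv:2602.14732, 2026.

\bibitem[Bha97]{Bha97}
Rajendra Bhatia.
\emph{Matrix Analysis}.
Springer, 1997.

\bibitem[Bha07]{Bha07}
Rajendra Bhatia.
\emph{Positive Definite Matrices}.
Princeton University Press, 2007.

\bibitem[Cho74]{Cho74}
Man-Duen Choi.
A Schwarz inequality for positive linear maps on $C^*$-algebras.
\emph{Illinois Journal of Mathematics}, 18:565--574, 1974.

\bibitem[CO18]{CO18}
Ashok Cutkosky and Francesco Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
In \emph{Proceedings of COLT}, 2018. arXiv:1802.06293.

\bibitem[GW13]{GW13}
Gus Gutoski and Xiaodi Wu.
Parallel approximation of min-max problems.
\emph{Computational Complexity}, 22(2):385--428, 2013.
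Numbering follows arXiv:1011.2787.

\bibitem[HL26]{HL26}
Zihan Hu and Yupan Liu.
On quantum interactive proofs with a laconic prover.
arXiv:2609.39495, 2026.

\bibitem[JJUW11]{JJUW11}
Rahul Jain, Zhengfeng Ji, Sarvagya Upadhyay, and John Watrous.
QIP $=$ PSPACE.
\emph{Journal of the ACM}, 58(6):article 30, 2011. arXiv:0907.4737.

\bibitem[JUW09]{JUW09}
Rahul Jain, Sarvagya Upadhyay, and John Watrous.
Two-message quantum interactive proofs are in PSPACE.
In \emph{Proceedings of FOCS}, pages 534--543, 2009. arXiv:0905.1300.

\bibitem[JW09]{JW09}
Rahul Jain and John Watrous.
Parallel approximation of non-interactive zero-sum quantum games.
In \emph{Proceedings of CCC}, pages 243--253, 2009. arXiv:0808.2775.

\bibitem[Kal07]{Kal07}
Satyen Kale.
\emph{Efficient algorithms using the multiplicative weights update method}.
PhD thesis, Princeton University, 2007.

\bibitem[Kit02]{Kit02}
Alexei Kitaev.
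Quantum coin-flipping.
Talk at the 6th Workshop on Quantum Information Processing, 2002.

\bibitem[Uhl76]{Uhl76}
Armin Uhlmann.
The ``transition probability'' in the state space of a $*$-algebra.
\emph{Reports on Mathematical Physics}, 9:273--279, 1976.

\bibitem[VW16]{VW16}
Thomas Vidick and John Watrous.
Quantum proofs.
\emph{Foundations and Trends in Theoretical Computer Science}, 11(1--2):1--215, 2016. arXiv:1610.01664.

\bibitem[vzG93]{vzG93}
Joachim von zur Gathen.
Parallel linear algebra.
In J.~Reif, editor, \emph{Synthesis of Parallel Algorithms}, chapter 13. Morgan Kaufmann, 1993.

\bibitem[WK06]{WK06}
Manfred Warmuth and Dima Kuzmin.
Online variance minimization.
In \emph{Proceedings of COLT}, pages 514--528, 2006.

\bibitem[Wu10]{Wu10}
Xiaodi Wu.
Equilibrium value method for the proof of QIP $=$ PSPACE.
arXiv:1004.0264, 2010.

\end{thebibliography}
\end{document}
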